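# Modes Cannot Replace Locality: The Exact Error of Modal Neural Operators in Random Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators such as AMOR, FNO and PCANet exchange information between points of the domain only through finitely many modal coefficients. They are universal, but universality does not say how their accuracy on a given PDE depends on the number of modes, the basis or the depth. We determine this dependence for diffusion in a random medium with $N\to\infty$ cells, at any bounded contrast and on any smooth domain in dimension $d=2$ or $3$. The networks may also contain local layers with a receptive field of diameter $D$ cells. If a polynomially conditioned network computes $o\big(N/((1+D)^d\log N)\big)$ modal coefficients, its least mean-square error on a smooth output mode is $(1+o(1))\mathcal V_D/N$. The constant $\mathcal V_D$ is explicit and positive, and $\mathcal V_D\sim\kappa D^{-d}$. A single coefficient attains this error, so below the threshold further modes, learned bases and repeated nonlocal blocks gain nothing to leading order. The threshold is sharp up to the logarithm. For a resonant Helmholtz problem whose solutions are asymptotically captured by two modes, the optimal relative $L^2$ error tends to $100\%$ as the damping decreases. At any fixed damping, one local layer of bounded radius makes it arbitrarily small. We also compute the exact advantage of AMOR over linear encoders.

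## 1. Introduction

Surrogates for parametric partial differential equations (PDEs) are inexpensive when the solution operator can be evaluated through a small number of global quantities. The Fourier Neural Operator (FNO) [2] uses low Fourier coefficients for this purpose. PCANet [3] and derivative-informed networks [5] use coefficients in a basis adapted to the data. Adaptive Modal Operator Refinement (AMOR), proposed by Voderholzer, Vetter and O'Leary-Roseberry [1], alternates reduced-basis blocks with pointwise nonlinearities and accepts any basis on any mesh.

AMOR is universal with fixed bases [1, Sec. 2.3]. As its authors point out, this result leaves open how the size and quality of the basis affect the error. In practice the number of modes is often read off the proper orthogonal decomposition (POD) of the snapshots. One may hope that a deep network with a good basis succeeds whenever the solutions have low rank, and that it can then do without local message passing.

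We show that this hope fails for the basic elliptic problem, and we compute by how much. Distant cells of a heterogeneous medium interact like dipoles. These interactions carry a fixed share of the variance of a smooth output mode, and they are spread over too many pairs of cells to pass through a modal bottleneck. Our contributions are:

- **(C1) An exact error law with a sharp threshold.** We find the optimal error over all well-conditioned networks built from local and modal layers. It depends only on the local receptive field until the number of modal coefficients is comparable, up to a logarithm, to the number of receptive fields that cover the domain (Theorem 1).
- **(C2) Low-rank solutions that few modes cannot predict.** For a resonant Helmholtz problem of asymptotic POD rank two, we compute the optimal relative $L^2$ error. It can be arbitrarily close to one (Theorem 2).
- **(C3) The exact gain of AMOR over linear encoders.** For piecewise constant media, AMOR reaches the optimum of its class with one input mode. It strictly improves on all linear encoders, and the whole gain comes from its first pointwise nonlinearity (Theorem 3).

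**Related Work.** Lanthaler, Li and Stuart [4] proved that spatial averages suffice for universality and asked how much nonlocality an architecture needs. The POD tail bounds the error of linear decoders from below [6, 7]. Nonlinear reconstruction can evade that bound [8], and the bound vanishes in the setting of (C2). Other lower bounds concern worst cases over classes of operators or equations [9, 10]. Ours concern one PDE and one input distribution, and they identify the leading constant. Local kernels improve FNO empirically [11]. Dividing an interaction into a local part and a low-frequency part is Ewald's method, which has also been used in learning [12]; Theorem 1(c) is of this type.

Communication complexity is an established source of lower bounds for neural architectures [13]. Lemma 9 is a variance form of the Gap-Hamming bound of Chakrabarti and Regev [14], and its proof is close in spirit to Vidick's [15]; see also [16]. Gaussian fluctuations in homogenization, and their description by a local field, were developed in [17–21]. In particular, Rossignol [18] showed that the Hoeffding expansion of an effective resistance concentrates on sets of small diameter. The fluctuation limits (A.6) and Lemma 8 are versions of these known results. What we add is the sharp tail of the expansion in the diameter, and the proof that this tail is exactly what neural operators cannot learn.

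## 2. Mathematical Setup and Theory

Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain, possibly with holes. Let $(\xi_z)_{z\in\mathbb Z^d}$ be i.i.d. bounded, nonconstant real random variables. Fix an integer $D_0\ge0$ and a bounded function $\psi\ge0$ that is positive on $[0,1)^d$ and vanishes outside $Q=[0,D_0+1)^d$. Set
$$
m=\sum_z\xi_z\psi(\cdot-z),\qquad a=e^m,\qquad m_\varepsilon=m(\cdot/\varepsilon),\qquad N=\varepsilon^{-d}.
$$
This includes smooth correlated fields. The *cell model* is the case $\psi=\mathbf 1_{[0,1)^d}$, $D_0=0$. Lattice distances and diameters use the maximum norm.

The target operator is $m_\varepsilon\mapsto u_\varepsilon\in H^1_0(\Omega)$, where
$$
-\nabla\cdot(e^{m_\varepsilon}\nabla u_\varepsilon)=f. \tag{1}
$$
Fix the source $f$ and an output mode $g$ in $C^\infty(\bar\Omega)$. Let $\bar a$ be the homogenized matrix, and let $\bar u,\bar v$ solve the homogenized Dirichlet problem with sources $f,g$. We assume $|\nabla\bar u||\nabla\bar v|\not\equiv0$, which holds for example if $g=f\neq0$. The coefficient $\langle u_\varepsilon,g\rangle$ has variance of order $1/N$, so we measure a prediction $\Psi$ by
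$$
\mathcal E(\Psi)=N\,\mathbb E\langle u_\varepsilon-\Psi,g\rangle^2 .
$$

### 2.1 Operator Learning Framework

A *network of range $D$ with $n\ge1$ coefficients* assigns measurably to each $x\in\Omega$ a window $W(x)\subset\mathbb Z^d$ of diameter at most $D$, and computes
$$
c_t=\int_\Omega\Phi_t\big(x,\xi_{W(x)},c_1,\dots,c_{t-1}\big)\,dx\in\mathbb R\quad(1\le t\le n),\qquad
\Psi(x)=\Phi_{\rm out}\big(x,\xi_{W(x)},c_1,\dots,c_n\big). \tag{2}
$$
The maps $\Phi_t$ and $\Phi_{\rm out}$ are arbitrary measurable maps for which these expressions are defined. They may depend on $\varepsilon$, on the PDE and on the law of the medium.

The network has *condition bound* $B\ge2$ if the following holds for every input and every $\delta\le1/B$. When errors of size at most $\delta$ are added to the coefficients as they are computed, all $|c_t|$ and $\|\Psi\|_{L^2}$ stay below $B$, and $\Psi$ changes by at most $B\delta$ in $L^2$.

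*Remark (Conditioning).* Some such bound is necessary. If $\xi_0$ takes finitely many values, one real number of exponential precision stores the whole medium. Only $\log B$ enters our results.

### 2.2 AMOR as a Network of Finite Range

Consider AMOR with $L+1\ge2$ hidden layers, widths $d_q=d_v$, at most $k$ modes per basis and a Lipschitz activation. Its hidden state at $x$ is a function of $x$, of $m_\varepsilon(x)$ and of the modal coefficients computed so far. It therefore has the form (2) with
$$
D=D_0,\qquad n\le(L+1)kd_v .
$$
Suppose that its parameters and the $L^2$ norms of its modes and offsets are at most $B_0\ge1$. Each block is then Lipschitz on $L^2$ with constant $(2B_0kd_v)^C$, so that
$$
\log B\le CL\log(2B_0kd_v).
$$
This covers POD, Laplacian, polynomial, derivative-informed and learned bases. The same reasoning applies to FNO and PCANet. Adding convolution or message-passing layers of total radius $r$ raises the range to at most $D_0+\lceil2r/\varepsilon\rceil$.

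### 2.3 The Variance Carried by Long-Range Interactions

For $p\in\mathbb R^d$, let $w_p=p\cdot x+\phi_p$ be the $a$-harmonic function on $\mathbb R^d$ with sublinear corrector $\phi_p$, and write $w_i=w_{e_i}$. A superscript $z$ means that $\xi_z$ is replaced by an independent copy $\xi_z'$, and $\mathbb E'$ averages over the copies. The *polarization* of site $z$ is defined by
$$
\delta_z=a^z-a,\qquad(\Delta_z)_{ij}=\int\delta_z\,\nabla w_i\cdot\nabla w_j^z,\qquad\Theta_z=-\mathbb E'\Delta_z .
$$

Every square-integrable function $Y$ of $\xi$ has an orthogonal Hoeffding expansion $Y=\sum_SY_S$ over finite sets $S\subset\mathbb Z^d$. The term $Y_S$ depends only on $\xi_S$ and has mean zero in each of these variables. With $\min$ denoting the lexicographic minimum, define
$$
\mathcal V_D=\sum_{\substack{\min S=0\\ \operatorname{diam}S>D}}\ \int_\Omega\mathbb E\big(\nabla\bar v\cdot(\Theta_0)_S\nabla\bar u\big)^2dx. \tag{3}
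$$
Let $\mathcal V$ be the same sum without the condition on the diameter.

Let $K$ be the Hessian of the fundamental solution of $-\nabla\cdot\bar a\nabla$. For matrices $A,A'$, put
$$
\Gamma(x,y;A,A')=\mathbf 1_\Omega(x)\,\nabla\bar v(x)\cdot\big(AK(y)A'+A'K(y)A\big)\nabla\bar u(x).
$$
Let $\Xi,\Xi'$ be independent centered Gaussian matrices with covariance $\sum_{\min S=0}\mathbb E[(\Theta_0)_S\otimes(\Theta_0)_S]$, and set
$$
\kappa=\frac12\int_\Omega\int_{|y|_\infty>1}\mathbb E\,\Gamma(x,y;\Xi,\Xi')^2\,dy\,dx. \tag{4}
$$

## 3. Results and Discussion

Limits are taken as $\varepsilon\to0$ unless stated otherwise. The proofs are in Appendix A.

### 3.1 The Optimal Error

**Theorem 1 (Exact error law).** *Fix $\theta\in(0,1)$. Let $D=D(\varepsilon)$ be an integer with $0\le D\le\varepsilon^{-1+\theta}$, and put $M=N/(1+D)^d$.*

*(a) All networks of range $D$ with $n\log(BN)=o(M)$ satisfy $\mathcal E(\Psi)\ge(1-o(1))\mathcal V_D$.*

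*(b) There are networks of range $D$ with $n=1$, $B\le N^C$ and $\mathcal E(\Psi)=(1+o(1))\mathcal V_D$.*

*(c) If $n/M\to\infty$, there are networks of range $D$ with at most $n$ coefficients, $B\le N^C$ and $\mathcal E(\Psi)=o(\mathcal V_D)$.*

*(d) We have $N\operatorname{Var}\langle u_\varepsilon,g\rangle\to\mathcal V<\infty$. Every $\mathcal V_D$ is positive, and $D^d\mathcal V_D\to\kappa\in(0,\infty)$ as $D\to\infty$.*

In particular, AMOR with polynomially bounded parameters and
$$
L^2kd_v=o(N/\log N)
$$
leaves asymptotically at least the fraction $\mathcal V_{D_0}/\mathcal V>0$ of the variance unexplained, whatever its bases. At fixed depth and width, going below this level takes of order $\varepsilon^{-d}/\log(1/\varepsilon)$ modes. Up to the logarithm, this is the tensor-product count of a Fourier basis that resolves the medium.

*Remark (One dimension).* For $d=1$, the coefficient $\langle u_\varepsilon,g\rangle$ is a function of four weighted integrals of $e^{-m_\varepsilon}$, so there is no error floor. The obstruction comes from the dipole kernel $K$, which vanishes away from the origin only when $d=1$.

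### 3.2 A Rank-Two Problem with Relative Error Close to One

Theorem 1 measures errors on the scale of the fluctuations. Near a resonance, the fluctuations are as large as the solution itself.

Let $\lambda_\varepsilon$ be the first Dirichlet eigenvalue of the operator in (1). Let $(\bar\lambda,\bar\varphi)$ be the first homogenized eigenpair, with $\bar\varphi>0$ and $\|\bar\varphi\|_{L^2}=1$. Fix $\gamma>0$ and $f_0\in L^2(\Omega)$ with $\langle f_0,\bar\varphi\rangle=1$. Consider the Dirichlet problem
$$
-\nabla\cdot(e^{m_\varepsilon}\nabla u_\varepsilon^\gamma)-\big(\mathbb E\lambda_\varepsilon+i\gamma N^{-1/2}\big)u_\varepsilon^\gamma=N^{-1/2}f_0. \tag{5}
$$
It describes a lightly damped composite driven at its mean resonance.

Take $\mathcal V$ and $\mathcal V_D$ for $f=g=\bar\lambda\bar\varphi$. Let $G_1\sim\mathcal N(0,\mathcal V-\mathcal V_D)$ and $G_2\sim\mathcal N(0,\mathcal V_D)$ be independent, and set
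$$
h_\gamma(c)=\mathbb E\frac1{c+G_2-i\gamma},\qquad
\mathcal R_D(\gamma)=1-\frac{\mathbb E|h_\gamma(G_1)|^2}{\mathbb E|G_1+G_2-i\gamma|^{-2}} .
$$

**Theorem 2 (Low rank does not imply few modes).** *We have $\mathbb E\operatorname{dist}_{L^2}(u_\varepsilon^\gamma,\mathbb C\bar\varphi)^2\to0$, while $\mathbb E\|u^\gamma_\varepsilon\|_{L^2}^2$ has a positive limit. For fixed $D$, all networks of range $D$ with $n\log(BN)=o(N)$ satisfy*
$$
\liminf_{\varepsilon\to0}\frac{\mathbb E\|u^\gamma_\varepsilon-\Psi\|_{L^2}^2}{\mathbb E\|u_\varepsilon^\gamma\|_{L^2}^2}\ge\mathcal R_D(\gamma)>0,
$$
*and networks with $n=1$ and $B\le N^C$ attain this value. Moreover, $\mathcal R_D(\gamma)\to1$ as $\gamma\to0$ for each $D$, and $\mathcal R_D(\gamma)\le C_\gamma(1+D)^{-d}$ for each $\gamma$.*

For any fixed tolerance below $\mathcal R_{D_0}(\gamma)$, a polynomially conditioned network without local layers therefore needs of order $N/\log N$ coefficients. With a local layer spanning a bounded number of cells, one coefficient is enough.

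### 3.3 AMOR and Linear Encoders

In the cell model, the symmetries of the cube give $\mathbb E[\Theta_0\mid\xi_0]=\pi(\xi_0)I$ for a scalar function $\pi$. Put $\chi=\nabla\bar u\cdot\nabla\bar v$.

We say that a network has a *linear encoder* if each $\Phi_t$ depends on the medium only affinely through $m_\varepsilon(x)$, and $\Phi_{\rm out}$ depends only on $x$ and the coefficients. PCANet and derivative-informed projected networks are examples.

**Theorem 3 (The gain from pointwise nonlinearities).** *Consider the cell model, and assume $\chi\not\equiv0$.*

*(a) Let the activation be ReLU or GELU, and let $\eta>0$. There are AMOR networks with three hidden layers, one input mode, at most three output modes, width independent of $\varepsilon$ and parameters $O(\sqrt N)$ such that $\limsup\mathcal E\le\mathcal V_0+\eta$. Networks of the same kind come within $\eta$ of $\mathcal R_0(\gamma)$ for (5).*

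*(b) Suppose that $\xi_0$ takes values in an interval on which it has a density bounded away from zero. Let $\pi_{\rm lin}$ be the best affine approximation of $\pi$ in mean square. Among networks with a linear encoder and $n\log(BN)=o(N)$, the least limiting value of $\mathcal E$ is*
$$
\mathcal V_0+\|\chi\|_{L^2}^2\,\mathbb E\big(\pi(\xi_0)-\pi_{\rm lin}(\xi_0)\big)^2>\mathcal V_0 .
$$

The optimal input mode is $\chi$, the sensitivity of the homogenized problem. The optimal network projects the polarization $\pi(m_\varepsilon)$ onto this mode, where a linear encoder can only project $m_\varepsilon$.

## 4. Limitations

The results are asymptotic in the correlation length and concern approximation, not training. They do not predict the errors reported in [1], whose diffusion benchmarks have moderate correlation lengths and Gaussian inputs. The proofs use bounded coefficients, a smooth boundary and the maximum principle, so they do not cover elasticity or re-entrant corners.

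For correlated media with $D_0>0$, all lower bounds apply to AMOR. The matching networks, however, read the variables $\xi_z$ in a window, which is more information than the value $m_\varepsilon(x)$. A factor $\log N$ separates parts (a) and (c) of Theorem 1. Full self-attention is not of the form (2) with small $n$ and $D$.

## 5. Conclusions

For diffusion in fine random media, the best accuracy of a neural operator is set by its local receptive field until its modal coefficients resolve that field. Below this threshold one sensitivity-adapted coefficient is optimal, and a small POD rank gives no guarantee of a small error. The results support adding local kernels to reduced-basis architectures, and they give the exact return on the kernel radius.

## References

[1] D. Voderholzer, L. Vetter, T. O'Leary-Roseberry, AMOR: Adaptive Modal Operator Refinement for operator learning on arbitrary meshes and irregular 3D geometries, arXiv preprint (October 2026).

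[2] Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR (2021).

[3] K. Bhattacharya, B. Hosseini, N. Kovachki, A. Stuart, Model reduction and neural networks for parametric PDEs, SMAI J. Comput. Math. 7 (2021).

[4] S. Lanthaler, Z. Li, A. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221.

[5] T. O'Leary-Roseberry, U. Villa, P. Chen, O. Ghattas, Derivative-informed projected neural networks for high-dimensional parametric maps governed by PDEs, Comput. Methods Appl. Mech. Engrg. 388 (2022).

[6] S. Lanthaler, S. Mishra, G. Karniadakis, Error estimates for DeepONets, Trans. Math. Appl. 6 (2022).

[7] S. Lanthaler, Operator learning with PCA-Net: upper and lower complexity bounds, J. Mach. Learn. Res. 24 (2023).

[8] S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra, Nonlinear reconstruction for operator learning of PDEs with discontinuities, ICLR (2023).

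[9] S. Lanthaler, A. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.

[10] H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.

[11] M. Liu-Schiaffini et al., Neural operators with localized integral and differential kernels, ICML (2024).

[12] A. Kosmala, J. Gasteiger, N. Gao, S. Günnemann, Ewald-based long-range message passing for molecular graphs, ICML (2023).

[13] C. Sanford, D. Hsu, M. Telgarsky, Representational strengths and limitations of transformers, NeurIPS (2023).

[14] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, SIAM J. Comput. 41 (2012).

[15] T. Vidick, A concentration inequality for the overlap of a vector on a large set, Chicago J. Theoret. Comput. Sci. (2012).

[16] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, STOC (2019).

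[17] M. Biskup, M. Salvi, T. Wolff, A central limit theorem for the effective conductance, Comm. Math. Phys. 328 (2014).

[18] R. Rossignol, Noise-stability and central limit theorems for effective resistance of random electric networks, Ann. Probab. 44 (2016).

[19] Y. Gu, J.-C. Mourrat, Scaling limit of fluctuations in stochastic homogenization, Multiscale Model. Simul. 14 (2016).

[20] M. Duerinckx, A. Gloria, F. Otto, The structure of fluctuations in stochastic homogenization, Comm. Math. Phys. 377 (2020).

[21] M. Duerinckx, Eigenvalue fluctuations for random elliptic operators in homogenization regime, J. Stat. Phys. 187 (2022).

[22] S. Armstrong, T. Kuusi, J.-C. Mourrat, Quantitative Stochastic Homogenization and Large-Scale Regularity, Springer (2019).

[23] P. Bella, A. Giunti, F. Otto, Quantitative stochastic homogenization: local control of homogenization error through corrector, IAS/Park City Math. Ser. 23 (2017).

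[24] D. Gilbarg, N. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer (2001).

[25] V. Jikov, S. Kozlov, O. Oleinik, Homogenization of Differential Operators and Integral Functionals, Springer (1994).

[26] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (2013).

[27] D. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974).

[28] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991).

## Appendix A. Extended Theory

The proof has two parts. We first show that the long-range part of the fluctuation is close to a bounded number of inner products between distant groups of cells. We then show that a network with few coefficients learns nothing about such inner products.

### A.1 Notation and Standing Assumptions

We use microscopic coordinates. Put $U=\Omega/\varepsilon$, $Q_z=z+Q$ and $u(x)=\varepsilon^{-1}u_\varepsilon(\varepsilon x)$, extended by zero. Define $v$ in the same way from the source $g$. Let $p_z=\nabla\bar u(\varepsilon z)$ and $q_z=\nabla\bar v(\varepsilon z)$ for $z\in U$, and let both vanish otherwise. Set
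$$
J=-N\langle u_\varepsilon,g\rangle,\qquad F=N^{-1/2}(J-\mathbb EJ)=F^{\le D}+F^{>D},
$$
where the two parts collect the Hoeffding terms of diameter at most $D$ and greater than $D$.

We write $\partial_zY=Y-\mathbb E'Y^z=\sum_{S\ni z}Y_S$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. The notation $Y\prec t$ means that $\|Y\|_{L^r(\mathbb P)}\le C_{r,\eta}\,\varepsilon^{-\eta}t$ for all $r<\infty$ and $\eta>0$. Constants never depend on $\varepsilon$. By passing to subsequences, we may assume that $D$ is constant or that $D\to\infty$.

For a vector field $h\in L^2(U)$, let $\mathcal T_Uh=\nabla\omega$, where $\omega\in H^1_0(U)$ solves $-\nabla\cdot a\nabla\omega=\nabla\cdot h$. Let $\mathcal T$ be the corresponding operator on $\mathbb R^d$. Both are self-adjoint, nonpositive and uniformly bounded on $L^2$. Subtracting equations gives
$$
\nabla u^z-\nabla u=\mathcal T_U(\delta_z\nabla u^z)=\mathcal T_U^z(\delta_z\nabla u),\qquad J^z-J=\langle\delta_z\nabla u^z,\nabla v\rangle. \tag{A.1}
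$$

### A.2 Homogenization Tools

The field $a$ is uniformly elliptic and $\mathbb Z^d$-stationary, with finite range of dependence. We use three known results for such fields.

**Proposition 4 (Quantitative homogenization).**

*(H1) Correctors* [22, Thm. 4.1 and Prop. 6.2]. *The gradients $\nabla\phi_i$ are stationary with mean zero. There are skew-symmetric matrix fields $\mathsf S_i$ with $a\nabla w_i-\bar ae_i=\nabla\cdot\mathsf S_i$. With suitable additive constants, every moment of $\|(\phi,\mathsf S)\|_{H^1(Q_z)}/\log(2+|z|)$ is bounded uniformly in $z$.*

*(H2) Large-scale Lipschitz estimate* [22, Thm. 3.3]. *There is a stationary field $\mathcal C_z$ with finite moments of all orders such that every $a$-harmonic function $\omega$ on a ball $B_R(z)\supset Q_z$ satisfies*
$$
\|\nabla\omega\|_{L^2(Q_z)}\le\mathcal C_zR^{-d/2}\|\nabla\omega\|_{L^2(B_R(z))}.
$$

*(H3) Dipole expansion* ([23], applied with (H1); see also [22, Sec. 8.6]). *Write $\hat h_i=\int h\cdot\nabla w_i$. As $|y|\to\infty$,*
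$$
|y|^d\sup_{h,h'}\big|\langle h,\mathcal Th'\rangle-\hat h\cdot K(y)\hat h'\big|\to0\quad\text{in probability},
$$
*where the supremum is over fields of unit $L^2$ norm supported in $Q_0$ and $Q_y$, respectively.*

By (H2) and Caccioppoli's inequality, entire $a$-harmonic functions of sublinear growth are constant. Hence
$$
\nabla w_p^z-\nabla w_p=\mathcal T(\delta_z\nabla w_p^z)=\mathcal T^z(\delta_z\nabla w_p). \tag{A.2}
$$
It follows that $\Delta_z$ is a symmetric matrix and changes sign when $\xi_z$ and $\xi_z'$ are exchanged. It has moments of all orders by (H1).

Next, let $R=|z-y|/2$ be large. By (H2) at $y$, we have $\|\mathbf 1_{Q_y}\mathcal T\mathbf 1_{B_R(z)}\|\le C\mathcal C_yR^{-d/2}$. Taking the adjoint and applying (H2) at $z$ gives
$$
\|\mathbf 1_{Q_z}\mathcal T\mathbf 1_{Q_y}\|\le C\,\mathcal C_z\mathcal C_y|z-y|^{-d}. \tag{A.3}
$$
The convergence in (H3) therefore holds in every $L^r(\mathbb P)$ with $r<\infty$.

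**Lemma 5 (Estimates on the domain).** *The following hold uniformly in $z\ne y$, and (i) and (ii) also hold for $v$ with $q_z$.*

*(i) $\|\nabla u\|_{L^2(Q_z)}\prec1$.*

*(ii) $\|\nabla u-\nabla w_{p_z}\|_{L^2(Q_z)}\prec\varepsilon^{1/3}$ if $B_{\varepsilon^{-1/3}}(z)\subset U$.*

*(iii) $\|\mathbf 1_{Q_z}\mathcal T_U\mathbf 1_{Q_y}\|\prec|z-y|^{-d}$.*

*(iv) $\|\mathbf 1_{Q_z}(\mathcal T_U-\mathcal T)\mathbf 1_{Q_y}\|\prec\rho^{-d}$ if $B_\rho(z)\cup B_\rho(y)\subset U$.*

*Proof.* Let $\Lambda$ be the maximum over $|z|\le C/\varepsilon$ of $1+\mathcal C_z+\|\phi\|_{L^\infty(Q_z)}+\|\mathsf S\|_{L^6(Q_z)}$. Then $\Lambda\prec1$, by (H1), the Sobolev embedding and local boundedness of $a$-harmonic functions.

*Comparison.* Let $V\subset B_{C/\varepsilon}$ be a smooth domain of diameter at most $CR$, with $R\ge1$. Suppose that $|\nabla\bar\omega|+R|\nabla^2\bar\omega|\le C$ on $V$, and that $\omega\in\bar\omega+H_0^1(V)$ solves $\nabla\cdot a\nabla\omega=\nabla\cdot\bar a\nabla\bar\omega$. The function $e=\omega-\bar\omega-\phi_i\partial_i\bar\omega$ satisfies the usual two-scale identity
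$$
-\nabla\cdot a\nabla e=\nabla\cdot\big((a\phi_i-\mathsf S_i)\nabla\partial_i\bar\omega\big).
$$
The field on the right has $L^6(V)$ norm at most $C\Lambda R^{d/6-1}$, and $|e|\le C\Lambda$ on $\partial V$. Since $6>d$, the rescaled maximum principle [24, Thm. 8.16] gives
$$
\|\omega-\bar\omega\|_{L^\infty(V)}\le C\Lambda. \tag{A.4}
$$

*(i).* With $V=U$, (A.4) gives $\|u-\varepsilon^{-1}\bar u(\varepsilon\,\cdot)\|_\infty\le C\Lambda$. The source in the equation for $u$ is $O(\varepsilon)$. Caccioppoli's inequality at unit scale, in the interior or at the boundary, now gives (i).

*(ii).* Put $\rho=\varepsilon^{-1/3}$. On $B_\rho(z)$, the function $u-w_{p_z}$ has oscillation at most $C\Lambda$. Write it as $\omega_1+\omega_2$, with $\omega_1\in H^1_0(B_\rho(z))$ and $\omega_2$ $a$-harmonic. Then $\|\omega_1\|_\infty\le C\varepsilon\rho^2$, so $\|\nabla\omega_1\|_{L^2(Q_z)}\le C\varepsilon^{1/3}$. Caccioppoli's inequality and (H2) give $\|\nabla\omega_2\|_{L^2(Q_z)}\le C\Lambda^2/\rho$.

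*(iii).* We first extend (H2), with constant $C\Lambda^2$ and $R\le C/\varepsilon$, to functions $\omega\in H_0^1(U)$ that are $a$-harmonic in $U\cap B_R(z)$. Let $s=\operatorname{dist}(z,\partial U)$. We may assume that $R$ is large and $s/R$ is small, since otherwise the claim is trivial or follows from (H2). Local boundedness and Poincaré's inequality give
$$
\sup_{B_{R/2}(z)}|\omega|\le H:=CR^{1-d/2}\|\nabla\omega\|_{L^2(B_R(z))}.
$$
For $x\in U\cap B_{s+C}(z)$, take an exterior ball of radius $cR$ tangent to $\partial U$ at the point nearest to $x$. On the concentric annulus with radii $cR$ and $2cR$, let $b$ be $a$-harmonic with boundary values $0$ inside and $R$ outside. By (A.4), $b(x)\le C(s+\Lambda)$. The maximum principle gives
$$
|\omega(x)|\le Hb(x)/R\le CH\Lambda(1+s)/R.
$$
Apply Caccioppoli's inequality, followed by (H2) on $B_{s/2}(z)$ if $s$ is large. This yields $\|\nabla\omega\|_{L^2(Q_z)}\le C\Lambda^2H/R$, as claimed. The duality argument for (A.3) now proves (iii).

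*(iv).* The operator $\mathcal T_U-\mathbf 1_U\mathcal T\mathbf 1_U$ is bounded and self-adjoint on $L^2(U)$, and its range consists of gradients of $a$-harmonic functions. The same duality argument applies with $R=\rho$. ∎

### A.3 Structure of the Fluctuations

**Lemma 6 (First and second differences).** *We have*
$$
\frac1N\sum_z\|\partial_zJ-q_z\cdot\Theta_zp_z\|_2^2\to0. \tag{A.5}
$$
*If $D\to\infty$ and $D\le\varepsilon^{-1+\theta}$, then also*
$$
\frac{D^d}N\sum_{|z-y|>D}\big\|\partial_z\partial_yJ-\Gamma(\varepsilon z,y-z;\Theta_z,\Theta_y)\big\|_2^2\to0 .
$$

*Proof.* By (A.1) and Lemma 5(i)–(ii), $J^z-J-q_z\cdot\Delta_zp_z\prec\varepsilon^{1/3}$ whenever $B_{\varepsilon^{-1/3}}(z)\subset U$. Only $O(N\varepsilon^{2/3})$ other sites contribute, each with a term $\prec1$. Applying $\mathbb E'$ proves (A.5).

Now let $Q_z$ and $Q_y$ be disjoint, so that $a^{zy}=a+\delta_z+\delta_y$. By (A.1) and self-adjointness,
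$$
\begin{aligned}
J^{zy}-J^z-J^y+J&=\langle\delta_z\nabla v,\nabla u^{zy}-\nabla u^z\rangle+(z\leftrightarrow y)\\
&=\langle\mathcal T_U^z(\delta_z\nabla v),\delta_y\nabla u^{zy}\rangle+(z\leftrightarrow y)\\
&=\langle\delta_z\nabla v^z,\mathcal T_U(\delta_y\nabla u^{zy})\rangle+(z\leftrightarrow y).
\end{aligned}
$$
The average $\mathbb E'$ of this expression is $\partial_z\partial_yJ$. By Lemma 5 it is $\prec|z-y|^{-d}$, and so is the term $\Gamma$. Both vanish unless $z$ is within bounded distance of $U$.

Put $\rho=\varepsilon^{-1+\theta/3}$. Pairs with $|z-y|>D\varepsilon^{-\theta/3}$ or $B_{2\rho}(z)\not\subset U$ contribute $\prec\varepsilon^{\theta/3}$ to the normalized sum. For the remaining pairs, Lemma 5(ii) and (iv) let us replace $\mathcal T_U$, $u$ and $v$ by $\mathcal T$, $w_{p_z}$ and $w_{q_z}$, with an error $\prec\varepsilon^{\theta/3}|z-y|^{-d}$.

By (A.2) and (A.3), $\|\nabla w^{zy}_p-\nabla w_p^y\|_{L^2(Q_y)}=O(|z-y|^{-d})$ in every $L^r(\mathbb P)$. Hence (H3) turns the expression into
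$$
\Delta_zq_z\cdot K(y-z)\Delta_yp_z+\Delta_yq_z\cdot K(y-z)\Delta_zp_z+o(|z-y|^{-d}).
$$
The last error is measured in $L^2(\mathbb P)$ and is uniform in $\varepsilon$. Apply $\mathbb E'$ and sum, using $\sum_{|y|>D}|y|^{-2d}\le CD^{-d}$. ∎

Antisymmetry of $\Delta_z$ gives $(\Theta_z)_S=0$ for $z\notin S$. For $z,y\in S$, we have $(\partial_zJ)_S=(\partial_yJ)_S$. Summing over the translates of $S$ and using (A.5) with arbitrary $\bar u,\bar v\in C_c^\infty(\Omega)$ shows that $(\Theta_z)_S=(\Theta_y)_S$. We call this common matrix $\mathcal H_S$. Grouping sets by their minimum in (A.5) gives
$$
\Big\|F-N^{-1/2}\sum_{S\neq\emptyset}q_{\min S}\cdot\mathcal H_S\,p_{\min S}\Big\|_2\to0. \tag{A.6}
$$

A *split* is a pair of sets $Z,Z'\subset\mathbb Z^d$ at distance greater than $D$. We regard $\xi_Z$ and $\xi_{Z'}$ as the private inputs of two parties, and all other variables as public. An *elementary form* for the split is
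$$
T=M^{-1/2}\sum_{i\le CM}\beta_i\,\alpha_i\alpha_i'. \tag{A.7}
$$
Here the $\alpha_i$ are i.i.d. centered functions of the first input, and the $\alpha_i'$ are i.i.d. centered functions of the second. Their subgaussian norms are at most $C$. The $\beta_i$ are public and satisfy $|\beta_i|\le C$.

**Lemma 7 (Long-range part).** *Theorem 1(d) holds, and $\|F^{>D}\|_2^2=(1+o(1))\mathcal V_D$. For every $\eta>0$, the variable $(1+D)^{d/2}F^{>D}$ is within $C\eta+o(1)$ in $L^2$ of a sum of elementary forms. Their number and their constants depend on $\eta$ but not on $\varepsilon$.*

*Proof.* Choose an integer $\ell$ and a translation-covariant family $\widetilde{\mathcal H}_S$ with the following properties. It vanishes for $\operatorname{diam}S>\ell$. Each entry of $\widetilde{\mathcal H}_S$ is a finite sum of products $\prod_{s\in S}h_s(\xi_s)$ of bounded centered functions. Finally, $\widetilde\Theta_z=\sum_{S\ni z}\widetilde{\mathcal H}_S$ satisfies $\|\widetilde\Theta_z-\Theta_z\|_2\le\eta$.

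*Constant $D$.* Riemann sums in (A.6) give $\|F\|_2^2\to\mathcal V$ and $\|F^{>D}\|_2^2\to\mathcal V_D$. Moreover, $F^{>D}$ is within $C\eta+o(1)$ of
$$
R=N^{-1/2}\sum_{\operatorname{diam}S>D}q_{\min S}\cdot\widetilde{\mathcal H}_S\,p_{\min S}. \tag{A.8}
$$
Group the terms by the shape of $S$, by the product, and by $\min S$ modulo $4\ell$. In each shape, choose two sites at distance greater than $D$. Within a group, the translates of these two sites form a split. The group is then an elementary form, with the remaining factors included in $\beta_i$.

*Growing $D$.* For a set $S$ with at least two points, take the first coordinate in which its extent equals $\operatorname{diam}S$. Order the lattice lexicographically, starting with that coordinate, and call the first and last points of $S$ its *ends*. Let $P_{zy}$ project onto the Hoeffding terms with ends $(z,y)$. These projections are mutually orthogonal, so Lemma 6 gives
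$$
F^{>D}=N^{-1/2}\sum_{|z-y|>D}P_{zy}\,\Gamma(\varepsilon z,y-z;\Theta_z,\Theta_y)+o(D^{-d/2})
$$
in $L^2$. As $|z-y|\to\infty$, the matrices $\Theta_z$ and $\Theta_y$ are approximated in $L^4$ by their conditional expectations on disjoint boxes. Independence of these boxes gives
$$
\|\Theta_z\otimes\Theta_y-\widetilde\Theta_z\otimes\widetilde\Theta_y\|_2\le C\eta+o(1).
$$
We may therefore replace $\Theta$ by $\widetilde\Theta$ at a cost $(C\eta+o(1))D^{-d/2}$.

After this replacement, the sum has exactly one term $\Gamma(\varepsilon z,y-z;\widetilde{\mathcal H}_S,\widetilde{\mathcal H}_{S'})$ for each unordered pair of sets of diameter at most $\ell$ with $\operatorname{diam}(S\cup S')>D$. Here $(z,y)$ are the ends of $S\cup S'$. Distinct pairs have distinct unions, so the terms are orthogonal.

In the variables $x=\varepsilon z$ and $y'=(y-z)/D$, the coefficients of this sum are $D^{-d}$ times an almost everywhere continuous function. That function is bounded by $C|y'|^{-d}$ and supported in $\bar\Omega\times\{|y'|_\infty\ge1\}$. Since $\varepsilon D\to0$, we may symmetrize in $z$ and $y$, discard large $y'$, and freeze the coefficients on small cubes, with an arbitrarily small relative error.

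Explicitly, partition $\mathbb Z^d$ into cubes $I$ with side $s=\lfloor\tau D\rfloor$ and corners $z_I$, and put
$$
X_I=s^{-d/2}\sum_{S\subset I}\widetilde{\mathcal H}_S,\qquad
R=\frac{s^d}{2\sqrt N}\sum_{\substack{I,I'\subset U\\ D+s<|z_I-z_{I'}|\le D/\tau}}\Gamma(\varepsilon z_I,z_{I'}-z_I;X_I,X_{I'}). \tag{A.9}
$$
Sets that cross a face of a cube form a fraction $O(\ell/s)=o(1)$. For small fixed $\tau=\tau(\eta)$, we obtain
$$
D^{d/2}\|F^{>D}-R\|_2\le C\eta+o(1).
$$

The $X_I$ are i.i.d. and centered. They are uniformly subgaussian, being normalized sums of bounded variables with finite range of dependence. Group the terms of (A.9) by matrix entries, by the offset $z_{I'}-z_I$, and by $z_I$ modulo a multiple of $s$ between $4D/\tau$ and $5D/\tau$. In each group, the unions of the cubes $I$ and of the cubes $I'$ form a split. Thus $(1+D)^{d/2}R$ is a sum of boundedly many elementary forms.

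The covariance of $X_I$ is within $C\eta+o(1)$ of that of $\Xi$, and $D^d\|R\|_2^2$ is a Riemann sum for (4). Letting $\tau$ and $\eta$ tend to zero gives $D^d\|F^{>D}\|_2^2\to\kappa$. This holds however slowly $D$ grows. Together with the case of constant $D$, a diagonal argument yields $D^d\mathcal V_D\to\kappa$.

*Positivity.* Put $A=\mathbb E[\xi_0\Theta_0]=\mathbb E[\xi_0\mathcal H_{\{0\}}]$. The support of $\Xi$ is a linear space that contains almost every value of $\mathcal H_{\{0\}}$, so it contains $A$. By antisymmetry, $A=\mathbb E[(\xi_0'-\xi_0)_+\Delta_0]$. By (A.2) and $\mathcal T\le0$,
$$
p\cdot\Delta_0p=\int\delta_0|\nabla w_p^0|^2-\langle\delta_0\nabla w^0_p,\mathcal T(\delta_0\nabla w^0_p)\rangle\ge\int\delta_0|\nabla w_p^0|^2 .
$$
Also by (A.2), resampling $\xi_0$ does not change the event that $\nabla w_p$ vanishes on $\{\psi>0\}$. For $p\ne0$ this event has probability less than one, because $\mathbb E\int_{[0,1)^d}\nabla w_p=p$. Hence $A$ is positive definite.

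If $\kappa=0$, then $\Gamma(x,y;A,A)=0$ for all $x\in\Omega$ and $y\ne0$. This gives nonzero vectors $e,e'$ with $e\cdot K(y)e'\equiv0$. After a linear change of variables, $d\,(e\cdot y)(e'\cdot y)=e\cdot e'$ for all Euclidean unit vectors $y$. Taking $y\perp e$ shows that $e\cdot e'=0$. A product of two nonzero linear forms would then vanish identically, which is impossible. Thus $\kappa>0$. Since $\mathcal V_D$ is nonincreasing in $D$, every $\mathcal V_D$ is positive. ∎

**Lemma 8 (Resonant response).** *Define $F$ with $f=g=\bar\lambda\bar\varphi$. Then*
$$
\mathbb E\big\|u^\gamma_\varepsilon-\bar\varphi/(F-i\gamma)\big\|_{L^2}^2\to0.
$$

*Proof.* Symmetric coefficient fields with fixed ellipticity bounds form a compact set under $G$-convergence, which implies norm convergence of the solution operators on $L^2(\Omega)$ [25]. Each such field has a simple first eigenvalue and a positive normalized first eigenfunction. By compactness, the spectral gap and the inner product of any two first eigenfunctions are bounded below by a deterministic constant.

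Let $\mathcal G$ be the solution operator of (1), and let $\varphi$ be its first eigenfunction. By (A.4), $\|\mathcal G\bar\varphi-\bar\varphi/\bar\lambda\|_\infty\prec\varepsilon$. Pairing with $\varphi$ gives $|\lambda_\varepsilon-\bar\lambda|\prec\varepsilon$, and the gap then gives $\|\varphi-\bar\varphi\|_{L^2}\prec\varepsilon$. Since $\varphi=\lambda_\varepsilon\mathcal G\varphi$ and $\mathcal G\colon L^2\to L^\infty$ is bounded for $d\le3$, we obtain $\|\varphi-\bar\varphi\|_\infty\prec\varepsilon$.

The proofs of Lemma 5(i)–(ii) used only such an estimate and a bounded source, so they apply to the rescaled $\varphi$. Moreover,
$$
(\lambda_\varepsilon^z-\lambda_\varepsilon)\langle\varphi,\varphi^z\rangle=\int_\Omega\delta_z(x/\varepsilon)\,\nabla\varphi^z\cdot\nabla\varphi\,dx,\qquad\langle\varphi,\varphi^z\rangle^{-1}-1\prec\varepsilon.
$$
Hence (A.5) holds with $N\lambda_\varepsilon$ in place of $J$. The inequality $\operatorname{Var}Y\le\sum_z\|\partial_zY\|_2^2$ gives $\sqrt N(\lambda_\varepsilon-\mathbb E\lambda_\varepsilon)-F\to0$ in $L^2$.

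Expand (5) in eigenfunctions. The first term is
$$
\frac{\langle f_0,\varphi\rangle\,\varphi}{\sqrt N(\lambda_\varepsilon-\mathbb E\lambda_\varepsilon)-i\gamma},
$$
and the rest is $O(N^{-1/2})$ with probability tending to one. The deterministic bound $\|u_\varepsilon^\gamma\|_{L^2}\le\|f_0\|_{L^2}/\gamma$ upgrades convergence in probability to convergence in mean square. ∎

### A.4 What Modal Coefficients Reveal

A *protocol* is a deterministic exchange of bits between two parties, in any number of rounds. Each message may depend on the sender's input, the public data and the earlier messages. Let $\mathcal F$ be generated by the public data and all messages.

**Lemma 9 (Inner products remain unpredictable).** *Let the two inputs and the public data be independent, and let $T$ have the form (A.7). For every protocol with at most $b$ bits,*
$$
\|\mathbb E[T\mid\mathcal F]\|_2^2\le C\sqrt{(1+b)/M}.
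$$

*Proof.* Fix the public data. The protocol partitions the inputs into at most $2^b$ product sets $E\times E'$. Put $\mathfrak h=1+\log(1/\mathbb P(E\times E'))$. Its average over the partition is at most $1+b$.

On one product set, the vectors $\alpha$ and $\alpha'$ are independent. Let $\Sigma,\Sigma'$ be their conditional covariance matrices, and let $\mu,\mu'$ be the unconditional variances of one coordinate. Put $P=(\mu I-\Sigma)_+$ and $P'=(\mu'I-\Sigma')_+$. If $\Pi$ is the orthogonal projection onto the range of $P$, then
$$
\operatorname{tr}P=\mu\operatorname{tr}\Pi-\mathbb E\big[|\Pi\alpha|^2\mid E\big]+\big|\Pi\,\mathbb E[\alpha\mid E]\big|^2 .
$$
The last term is at most $C\mathfrak h$, because linear forms in $\alpha$ are subgaussian and $\mathbb P(E)\ge e^{-\mathfrak h}$. The Hanson–Wright inequality [26] gives
$$
\mathbb P\Big(\big||\Pi\alpha|^2-\mu\operatorname{tr}\Pi\big|>t\Big)\le2e^{-c\min(t^2/M,\,t)}.
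$$
Integrating this tail over $E$ yields $\operatorname{tr}P\le C(\sqrt{M\mathfrak h}+\mathfrak h)$. The same bound holds for $P'$.

Let $\beta=\operatorname{diag}(\beta_i)$. Conditional independence, together with $\Sigma\succeq\mu I-P\succeq0$ and its primed version, gives
$$
\begin{aligned}
M\operatorname{Var}(T\mid E\times E')&\ge\operatorname{tr}(\beta\Sigma\beta\Sigma')\ge\operatorname{tr}\big(\beta(\mu I-P)\beta(\mu'I-P')\big)\\
&\ge M\operatorname{Var}T-C(\operatorname{tr}P+\operatorname{tr}P').
\end{aligned}
$$
Average over the partition. By the law of total variance and Jensen's inequality,
$$
\|\mathbb E[T\mid\mathcal F]\|_2^2\le C\sqrt{(1+b)/M}+C(1+b)/M.
$$
The left side is also at most $C$, so the second term can be dropped. ∎

We next record a local representation of $F^{\le D}$. Let $F_{[z]}$ collect the Hoeffding terms of diameter at most $D$ whose bounding box has lower corner $z$. By inclusion–exclusion over the $d$ lower faces of $z+\{0,\dots,D\}^d$, it is a signed sum of $2^d$ conditional expectations of $F$. Therefore
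$$
F^{\le D}=\sum_zF_{[z]}\big(\xi_{z+\{0,\dots,D\}^d}\big),\qquad|F_{[z]}|\le C\sqrt N, \tag{A.10}
$$
with $O(N)$ nonzero terms.

**Lemma 10 (Networks as protocols).** *Given a network of range $D$ and any split, there is a protocol with $O(n\log(BN))$ bits that determines coefficients whose output $\widehat\Psi$ satisfies $\|\widehat\Psi-\Psi\|_{L^2}\le1/N$. It also determines $\langle\Psi,g\rangle$ and $F^{\le D}$ up to $O(1/N)$.*

*Proof.* No window meets both $Z$ and $Z'$. The first party can therefore evaluate the part of each integral in (2) where $W(x)$ meets $Z$, and the second party can evaluate the rest.

Put $\delta=1/(BN)$. For $t=1,\dots,n$, each party rounds its part to an integer multiple of $\delta/2$ and sends that integer modulo $\lceil8B/\delta\rceil$. The sum of the two rounded parts is the coefficient with an added error of at most $\delta$. It lies in $[-B,B]$, so the two residues determine it. The condition bound gives $\|\widehat\Psi-\Psi\|_{L^2}\le B\delta=1/N$. The integral $\langle\widehat\Psi,g\rangle$ and the sum (A.10) are transmitted in the same way. ∎

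### A.5 Proofs of the Main Theorems

*Proof of Theorem 1.* Part (d) is contained in Lemma 7. For a prediction $\Psi$, put $\widehat F=-\sqrt N\langle\Psi-\mathbb Eu_\varepsilon,g\rangle$, so that $\mathcal E(\Psi)=\|F-\widehat F\|_2^2$.

*(a).* Set
$$
Y=(1+D)^{d/2}(\widehat F-F^{\le D}),\qquad F'=(1+D)^{d/2}F^{>D}.
$$
Then $(1+D)^d\mathcal E(\Psi)=\|F'-Y\|_2^2$. By Lemma 7, $\|F'\|_2$ is bounded above and away from zero. We may thus assume that $Y$ is bounded in $L^2$.

Let $T$ be an elementary form, and run the protocol of Lemma 10 for its split. It uses $o(M)$ bits and determines a variable $\widehat Y$ with $|\widehat Y-Y|\le CM^{-1/2}$. By Lemma 9,
$$
|\mathbb E[YT]|\le\|\widehat Y\|_2\,\|\mathbb E[T\mid\mathcal F]\|_2+o(1)\to0.
$$
Lemma 7 now gives $\limsup|\mathbb E[YF']|\le C\eta$ for every $\eta>0$. Hence
$$
\|F'-Y\|_2^2=\|F'\|_2^2+\|Y\|_2^2+o(1),
$$
which proves (a).

*(b).* Choose the windows so that each box $z+\{0,\dots,D\}^d$ containing a site that affects $\Omega$ is the window of a nearby set of positive measure. By (A.10), $F^{\le D}$ is then a single coefficient $c_1$. Output
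$$
\Psi=\mathbb Eu_\varepsilon-N^{-1/2}c_1\,g/\|g\|_{L^2}^2. \tag{A.11}
$$
Its error is $\|F^{>D}\|_2^2=(1+o(1))\mathcal V_D$, and its condition bound is polynomial in $N$.

*(c).* If $D$ is constant, $O(N)$ coefficients record all relevant variables $\xi_z$. Output the exact solution, after clipping these coefficients to a bounded interval containing the range of $\xi_0$. This map is Lipschitz.

If $D\to\infty$, compute $F^{\le D}$ and the entries of the matrices $X_I$ in (A.9). This takes $O_\eta(M)$ coefficients. Use $F^{\le D}+R$ in place of $c_1$ in (A.11). The error is at most $(C\eta^2+o(1))D^{-d}$. Letting $\eta\to0$ slowly enough proves (c). ∎

*Proof of Theorem 2.* Let $x_*$ be uniform on $\Omega$, independent of the medium and public. Put $Y=(x_*,\Psi(x_*),F^{\le D})$. We claim that for every bounded Lipschitz function $\Upsilon$ and every $t\in\mathbb R$,
$$
\mathbb E\big[\Upsilon(Y)e^{itF^{>D}}\big]-e^{-t^2\mathcal V_D/2}\,\mathbb E\Upsilon(Y)\to0. \tag{A.12}
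$$
For any split, one of the two parties can evaluate $\widehat\Psi(x_*)$. One more short message in Lemma 10 therefore determines $\Upsilon(Y)$ up to $o(1)$ in every $L^r(\mathbb P)$ with $r<\infty$.

It suffices to prove (A.12) for the variable $R$ of (A.8), with $\|R\|_2^2$ in place of $\mathcal V_D$. We use McLeish's product method [27]. Cut a box containing $U$ into $\nu$ equal parallel slabs, and let $R_j$ collect the terms whose sets lie in slab $j$. Then $R-\sum_jR_j\to0$ in $L^2$. The $R_j$ are independent and centered, and $\mathbb ER_j^4\le C\nu^{-2}$ for small $\varepsilon$.

Put $\Pi_j=\prod_{l\le j}(1+itR_l)$. These products are bounded in $L^2$, uniformly in $\nu$. The ratio $e^{it\sum_jR_j}/\Pi_\nu$ has modulus at most one. When all $|tR_j|\le1/2$, it equals
$$
\exp\Big(-\tfrac{t^2}2\sum_jR_j^2+O\Big(\sum_j|tR_j|^3\Big)\Big).
$$
Its $L^2$ distance from $e^{-t^2\|R\|_2^2/2}$ therefore tends to zero as $\varepsilon\to0$ and then $\nu\to\infty$. On the other hand,
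$$
\mathbb E[\Upsilon(Y)\Pi_\nu]-\mathbb E\Upsilon(Y)=it\sum_j\mathbb E[\Upsilon(Y)\Pi_{j-1}R_j].
$$
Each $R_j$ is a sum of boundedly many elementary forms whose splits lie in slab $j$. For these splits $\Pi_{j-1}$ is public. By Lemma 9, the right side tends to zero for fixed $\nu$. This proves (A.12).

By (A.6) and the central limit theorem for bounded variables with finite range of dependence, $F^{\le D}$ converges in law to $G_1$. We may assume that $\mathbb E\|\Psi\|_{L^2}^2$ is bounded. Along a subsequence, $(Y,F^{>D})$ then converges in law to $(x_*,\Psi_\infty,G_1,G_2)$. By (A.12), $G_2$ is independent of the other three variables. Also, $x_*$ is independent of $G_1$. Lemma 8 and Fatou's lemma give
$$
\begin{aligned}
\liminf\mathbb E\|u^\gamma_\varepsilon-\Psi\|_{L^2}^2&\ge|\Omega|\,\mathbb E\Big|\frac{\bar\varphi(x_*)}{G_1+G_2-i\gamma}-\Psi_\infty\Big|^2\\
&\ge\mathbb E|G_1+G_2-i\gamma|^{-2}-\mathbb E|h_\gamma(G_1)|^2 .
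\end{aligned}
$$
Lemma 8 also gives the rank statement and $\mathbb E\|u_\varepsilon^\gamma\|_{L^2}^2\to\mathbb E|G_1+G_2-i\gamma|^{-2}$. This proves the lower bound. The network $\Psi=h_\gamma(F^{\le D})\bar\varphi$ attains it.

The last line of the display is the expected conditional variance of $(G_1+G_2-i\gamma)^{-1}$ given $G_1$. It is positive because $\mathcal V_D>0$, and it is at most $\gamma^{-4}\mathcal V_D\le C\gamma^{-4}(1+D)^{-d}$. Finally,
$$
|h_\gamma(c)|=\Big|\int_0^\infty e^{-itc-\gamma t-\mathcal V_Dt^2/2}\,dt\Big|\le C\mathcal V_D^{-1/2}
$$
uniformly in $\gamma$, whereas $\mathbb E|G_1+G_2-i\gamma|^{-2}\to\infty$ as $\gamma\to0$. Hence $\mathcal R_D(\gamma)\to1$. ∎

### A.6 Realization in AMOR and Comparison with Linear Encoders

*Proof of Theorem 3(a).* By (A.6), $F^{\le0}$ differs by $o(1)$ in $L^2$ from $\sqrt N\int_\Omega\chi\,\pi(m_\varepsilon)\,dx$.

Both activations satisfy $\sigma(t)-\sigma(-t)=t$. The function $\sigma(t+1)-\sigma(t)$ is bounded and nonconstant, so shallow $\sigma$-networks are dense in $L^2$ of every probability measure on $\mathbb R$ [28]. Choose a shallow network $\tilde\pi$ close to $\pi$ in mean square, and put
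$$
\tilde c=\sqrt N\int_\Omega\chi\,\big(\tilde\pi(m_\varepsilon)-\mathbb E\tilde\pi(\xi_0)\big)\,dx.
$$
Then $\limsup\|\tilde c-F^{\le0}\|_2$ is as small as we wish, and $\tilde c$ converges in law, with all moments, to a Gaussian.

Use unit gates and zero offsets. Take the input mode proportional to $\chi$, and an output basis whose first mode is constant. The layers act as follows.

1. The lifting copies $m_\varepsilon$ into one channel, and layer $0$ writes the neurons of $\tilde\pi$ into unused channels.
2. The transition layer encodes these channels on the input mode and decodes onto the constant mode. With its biases, it produces any finite family of constant channels $\sigma(s_j\tilde c+t_j)$.
3. Layer $2$ encodes these constants and writes $\sigma(\Psi)$ and $\sigma(-\Psi)$ into two unused channels. Here $\Psi$ is any combination of the output modes whose coefficients are shallow networks of $\tilde c$.
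4. The projection recovers $\Psi$ by using $\sigma(t)-\sigma(-t)=t$ twice.

For (1), let the output basis span $1$, $\mathbb Eu_\varepsilon$ and $g$, and realize (A.11) with $c_1=\tilde c$. For (5), use two components for the real and imaginary parts. Let the output basis span $(1,1)$, $(\bar\varphi,0)$ and $(0,\bar\varphi)$, and approximate the Lipschitz function $h_\gamma$ in $L^2$ of the limiting law of $\tilde c$. In both cases the width is independent of $\varepsilon$ and the parameters are $O(\sqrt N)$. ∎

*Proof of Theorem 3(b).* Let $\chi_z$ be the average of $\chi\mathbf 1_\Omega$ over the cell $\varepsilon Q_z$, and write $F[h]=N^{-1/2}\sum_z\chi_zh(\xi_z)$. By (A.6),
$$
F=F[\pi_{\rm lin}]+F[\pi-\pi_{\rm lin}]+F^{>0}+o(1),
$$
and the three terms are orthogonal. The first is one affine coefficient, so the stated error is attained.

For the lower bound, put $Y=\widehat F-F[\pi_{\rm lin}]$, which we may assume bounded in $L^2$. The proof of Theorem 1(a) gives $\mathbb E[YF^{>0}]\to0$. It remains to show that $\mathbb E[YF[h]]\to0$ for every $h$ orthogonal to the affine functions.

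Let $\varrho$ be the density of $\xi_0$. Let $\vartheta$ be a smooth probability density supported inside its interval, and let $s>0$ be small. Since $\varrho$ is bounded away from zero, we can realize the medium as
$$
\xi_z=t_z+s\,e_z(\alpha_z+\alpha'_z).
$$
Here $\alpha_z,\alpha_z'$ are independent uniform signs, independent of the pair $(t_z,e_z)$. The variable $e_z\in\{0,1\}$ equals one with a small fixed probability, and in that case $t_z$ has density $\vartheta$. Then $\mathbb E[e_z\alpha_z\alpha_z'\mid\xi]=h(\xi_z)$, where $h$ is a positive multiple of
$$
\big(\vartheta(\cdot-2s)-2\vartheta+\vartheta(\cdot+2s)\big)/\varrho .
$$

Give $\alpha$ and $\alpha'$ to the two parties, and make $(t,e)$ public. Every affine coefficient is a sum of two parts, each known to one party, so the protocol of Lemma 10 determines $Y$ up to $o(1)$. Since $Y$ is a function of $\xi$, Lemma 9 gives
$$
\mathbb E[YF[h]]=\mathbb E\Big[Y\,N^{-1/2}\sum_z\chi_ze_z\alpha_z\alpha_z'\Big]\to0 .
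$$
A function orthogonal in $L^2(\varrho)$ to all these $h$ has vanishing second distributional derivative and is therefore affine. So these $h$ span a dense subspace of the orthogonal complement of the affine functions, which proves the lower bound.

It remains to show that $\pi$ is not affine. By antisymmetry, $\pi(t)=\mathbb E[(\Delta_0)_{11}\mid\xi_0'=t]$. By (A.2),
$$
(\Delta_0)_{11}=\min_{\nabla\omega\in L^2}\int\delta_0|\nabla w_1+\nabla\omega|^2+a|\nabla\omega|^2,\qquad\delta_0=(e^t-e^{\xi_0})\mathbf 1_Q .
$$
This formula defines $\pi$ for all real $t$. It is real analytic there, because the Euler–Lagrange equation stays coercive for complex $t$ near the real axis.

For large $t$ the minimum is nonnegative. It is also bounded above by an integrable variable independent of $t$: take $\omega$ to be a cutoff of a constant minus $w_1$, so that $\nabla\omega=-\nabla w_1$ on $Q$. Hence $\pi$ is bounded as $t\to\infty$. It is nonconstant on the range of $\xi_0$, since the matrix $A=\mathbb E[\xi_0\pi(\xi_0)]I$ in Lemma 7 is positive definite. An analytic function with these two properties is not affine on any interval. ∎
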